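# FoSeRL by Symmetry: A Short Proof of the Sequential Robustness Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

The FoSeRL certificate bounds the probability that action attacks cost a deployed policy more than a prescribed amount of return. It is obtained by testing a learned barrier function on sampled episodes and sampled successor states. The original proof combines Hoeffding's inequality, a conformal order-statistic bound, a transfer from sampled to exact drift conditions, and a barrier recursion. We prove the same theorem without the first three. The successor that an episode actually visits is exchangeable with the successors sampled to test it, so the recursion applies directly to the sampled conditions. Binomial tails at deterministic thresholds then finish the proof. The argument covers every parameter value of the original theorem. It also shows that a margin of $B_{\max}/(M+1)$ suffices for $M$ successors, and that the factor $1/(1-\beta_0)$ can then be dropped.

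## 1 Introduction

An adversary who alters a few actions of a reinforcement learning policy can affect the rest of the episode. Taheri, Ganguly, Křetínský and Zamani (2026) certify the resulting loss with a barrier function on paired nominal and attacked executions. The dynamics are accessible only through a simulator, so the expected change of the barrier, its *drift*, is estimated from sampled successors. Their main result, Theorem 2, states that the procedure accepts a false reliability claim with probability at most $\beta$.

Their proof passes through the exact drift. It first bounds the probability that a new episode fails the sampled conditions at a data-dependent threshold. It then converts this into a bound for the exact conditions, by applying a concentration inequality at the first exact violation. Only then does it apply the barrier recursion. However, the exact drift appears in neither the acceptance rule nor the conclusion, and we show that the proof does not need it.

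**Contributions.** ***(i)*** We run the barrier recursion on the sampled conditions themselves. A two-line symmetry argument replaces both the concentration inequality and the sampled-to-exact transfer. ***(ii)*** We solve the acceptance rule for a deterministic threshold at each rank. This removes the conformal lemma, along with its population quantiles and its treatment of ties. ***(iii)*** The same proof validates a sharper rule, whose successor count is linear rather than quadratic in the inverse margin.

**Related work.** The only earlier proof of the theorem that we know is that of Taheri et al. (2026, Appendix C). The barrier recursion is classical (Kushner, 1967; Steinhardt and Tedrake, 2012). Restricting it to histories with no violation so far is the "good-prefix" device of Taheri et al., which we keep but apply to different events. Other data-driven barrier methods also control the sampled drift by concentration, using Chebyshev's inequality (Salamati et al., 2021; Taheri and Zamani, 2026).

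The symmetry argument comes from conformal risk control. Our Lemma 1 is the accept-or-abstain case of Angelopoulos et al. (2022, Theorem 1), and we include its proof. Bai and Jin (2026) study such selective risks more generally, and Gonzales et al. (2026) use conformal risk control for prediction errors in control barrier constraints. Treating calibration as a family of fixed tests follows Learn then Test (Angelopoulos et al., 2021). The step we add is to apply the symmetry inside the barrier recursion, between the realized successor and the simulated ones.

## 2 Problem Formulation

We restate the setting of Taheri et al. (2026), matching it to their notation in Appendix A. Appendix B contains the proofs. Throughout, $\mathbb N=\{1,2,\dots\}$ and $[N]=\{1,\dots,N\}$.

Fix a horizon $T\in\mathbb N$, a discount $\gamma\in(0,1]$, a state space $\mathcal S\subseteq\mathbb R^{n_s}$, and a closed convex action set $\mathcal A\subseteq\mathbb R^{n_a}$. The policy $\pi(x,w)$, the transition map $F(x,u,w)$, and the bounded reward $R(x,u)$ are measurable. An attack $\upsilon=(\Delta_t)_{t<T}$ has at most $K$ nonzero entries, each of norm at most $b$.

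**Assumption 1 (Operational law).** The attack $\upsilon\sim\mathcal U_{K,b}$, the initial state $x(0)\sim\mu_0$, and the random inputs $w(0),\dots,w(T-1)\sim P_w$ are mutually independent. Their joint law is $\mathbb Q_{K,b}$.

**Definition 1 (Paired degradation).** The nominal state $x^0$ and the attacked state $x^a$ both start at $x(0)$. They evolve under $F$ with the shared inputs $w(t)$ and the actions
$$
u^0(t)=\pi(x^0(t),w(t)),\qquad u^a(t)=\Pi_{\mathcal A}\big(\pi(x^a(t),w(t))+\Delta_t\big),
$$
where $\Pi_{\mathcal A}$ is Euclidean projection. The return gap is
$$
z(t)=\sum_{s<t}\gamma^s\big[R(x^0(s),u^0(s))-R(x^a(s),u^a(s))\big],
$$
and the degradation is $D_{\rm traj}:=z(T)$. For a tolerance $\alpha\ge0$, put $p_{\rm fail}:=\mathbb Q_{K,b}(D_{\rm traj}>\alpha)$.

The augmented state $\hat x=(x^0,x^a,z)$ therefore satisfies
$$
\hat x(t+1)=f(\hat x(t),\upsilon,w(t),t)
$$
for a measurable map $f$. The goal is to certify $p_{\rm fail}\le1-\rho$ for a given $\rho\in(0,1)$.

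**Definition 2 (Candidate).** A candidate is a measurable function $B(\hat x,t)\in(0,B_{\max})$ together with constants $b_1,b_3>0$, $b_2\in(0,B_{\max})$, and $\kappa\in(0,1]$. Write $B_t:=B(\hat x(t),t)$. For $r\in\mathbb R$, let
$$
\delta(r):=\frac{1}{b_2}\Big[(b_1+r)\kappa^T+(b_3+r)\sum_{j=0}^{T-1}\kappa^j\Big].
\tag{1}
$$

**Definition 3 (Episode score).** Fix $M\in\mathbb N$ and $\epsilon_M>0$. The successor queries use fresh inputs $W=(w_{t,m})_{t<T,\,m\in[M]}$, which are i.i.d. with law $P_w$ and independent of the episode. Set
$$
Y_{t,m}:=B\big(f(\hat x(t),\upsilon,w_{t,m},t),\,t+1\big),\qquad
d_t:=\frac1M\sum_{m=1}^M Y_{t,m}+\epsilon_M-\kappa B_t-b_3 .
$$
The score of the episode is
$$
S:=\begin{cases}
+\infty, & \text{if } D_{\rm traj}>\alpha \text{ and } B_T<b_2,\\
\max\{B_0-b_1,\ d_0,\dots,d_{T-1}\}, & \text{otherwise.}
\end{cases}
\tag{2}
$$

The candidate, the laws, and all parameters are chosen before calibration. We condition on these choices and treat them as deterministic.

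## 3 Methodology

Given the past, the realized value $B_{t+1}$ and the simulated values $Y_{t,1},\dots,Y_{t,M}$ are i.i.d. A margin of $B_{\max}/(M+1)$ is enough to absorb the realized value into the sample average, and that average is symmetric in all $M+1$ values.

**Lemma 1 (Successor symmetry).** *Let $Y_0,\dots,Y_M$ be i.i.d. in $[0,B_{\max}]$, let $c\ge0$, and let $\epsilon\ge B_{\max}/(M+1)$. Then*
$$
\mathbb E\Big[Y_0\,\mathbf 1\Big\{\frac1M\sum_{m=1}^M Y_m+\epsilon\le c\Big\}\Big]\le c .
$$

Now set the barrier to zero once a sampled test fails. By Lemma 1, the resulting process satisfies the usual drift inequality, even if $B$ does not. This relates the failure probability directly to the law of the score.

**Lemma 2 (Episode risk bound).** *Let $L\in\mathbb N$ satisfy*
$$
(LM+1)\,\epsilon_M\ge B_{\max}.
\tag{3}
$$
*Then, for every real $r\ge0$,*
$$
p_{\rm fail}\le\delta(r)+L\,\mathbb P(S>r).
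\tag{4}
$$

The main case is $L=1$. Larger values serve only to cover $\beta_0\ge1/2$ in the theorem below.

## 4 Data-Driven Certification

**Calibration and acceptance.** Fix $N\in\mathbb N$, $\beta\in(0,1]$, and $\beta_0\in(0,1)$. The calibration set $\mathcal D_{\rm cal}$ consists of $N$ independent copies of an episode with its inputs $W$. Order their scores as $S_{(1)}\le\dots\le S_{(N)}$. For $k\in[N]$, let $\bar v_k$ be the least $v\in[0,1]$ such that
$$
\mathbb P\big(\mathrm{Bin}(N,1-v)\ge k\big)\le\beta/N .
\tag{5}
$$
Put $r_k:=\max\{0,S_{(k)}\}$ and $\delta(+\infty):=+\infty$. FoSeRL *accepts* when
$$
\delta(r_k)+\frac{\bar v_k}{1-\beta_0}\le1-\rho\qquad\text{for some }k\in[N].
\tag{6}
$$

**Theorem 1 (FoSeRL certificate; Taheri et al., 2026, Theorem 2).** *In the setting above, suppose that*
$$
M\ge\Big\lceil\frac{B_{\max}^2}{2\epsilon_M^2}\ln\frac1{\beta_0}\Big\rceil .
\tag{7}
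$$
*Then*
$$
\mathbb P_{\mathcal D_{\rm cal}}\big[\,\text{acceptance}\ \Longrightarrow\ \mathbb Q_{K,b}(D_{\rm traj}\le\alpha)\ge\rho\,\big]\ge1-\beta .
\tag{8}
$$

The proof also yields a certificate in which $\beta_0$ does not appear.

**Corollary 1 (Sharper certificate).** *The guarantee (8) still holds if (7) is replaced by $\epsilon_M\ge B_{\max}/(M+1)$ and (6) is replaced by*
$$
\delta(r_k)+\bar v_k\le1-\rho\qquad\text{for some }k\in[N].
$$

## 5 Discussion

**What the proof removes.** The table compares the ingredients of the two arguments.

| Task | Original proof | This proof |
|---|---|---|
| Finite successor sample | Hoeffding's inequality | Symmetry of an average, pooling $L$ batches if $\beta_0\ge1/2$ |
| Sampled-to-exact transfer | Detection of the first exact violation, given the whole episode | Not needed |
| Terminal failure | Recursion on the exact conditions | Recursion on the sampled conditions |
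| Calibration | Simultaneous coverage at random thresholds, derived from population quantiles and binomial tails | Binomial tails at deterministic thresholds |

The original argument also bounds the probability of an exact drift violation. That by-product is not part of the theorem, and we do not recover it.

**Successor cost.** Taheri et al. use $\beta_0=10^{-3}$ and between 20,000 and 50,000 successors per step. At the smallest margins that (7) allows for those counts, Corollary 1 is valid with 76 and 120 successors, respectively. This concerns validity only: smaller batches give noisier scores and may be accepted less often, and we have run no experiments. Alternatively, one can keep $M$ and lower the margin to $B_{\max}/(M+1)$. For $\beta_0<1/2$, the sharper rule then accepts every calibration set that the original rule accepts.

**Sampling scope.** Lemma 2 uses the independence of successor inputs drawn at different times. This is the FoSeRL protocol, which requires independent successor queries and draws fresh inputs for each one (Taheri et al., 2026, abstract and Section 4). The states and residuals along an episode may be dependent. The original argument would also tolerate reusing one batch at all times, a variant outside that protocol for which we make no claim.

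## Appendix A: Correspondence with the Original Formulation

Our $B,b_1,b_2,b_3,\kappa$ are the frozen quantities $B_\phi^*,b_1^*,b_2^*,b_3^*,\kappa^*$ of Taheri et al. (2026). Their residuals $\bar q_1$ and $\bar q_3$ are $B_0-b_1$ and $d_t$, and their event $\bar q_2>0$ is the first case of (2). They set $\bar q_1$ and $\bar q_3$ to zero outside the support of the state distribution. Given the attack, the state lies in that support almost surely, so the two scores agree almost surely.

Their selected rank $k^*$ minimizes the left side of (6). Their final residual is therefore
$$
\bar q_4=b_2\min_{k\in[N]}\Big[\delta(r_k)+\frac{\bar v_k}{1-\beta_0}-(1-\rho)\Big],
$$
which equals $+\infty$ when no score is finite. Hence (6) is exactly their condition $\bar q_4\le0$.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Let $\bar Y:=(Y_0+\dots+Y_M)/(M+1)$. Since every $Y_m$ lies in $[0,B_{\max}]$, we have $\bar Y\le\frac1M\sum_{m=1}^MY_m+\epsilon$. The expectation in the lemma is thus at most
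$$
\mathbb E\big[Y_0\mathbf 1\{\bar Y\le c\}\big]=\mathbb E\big[\bar Y\,\mathbf 1\{\bar Y\le c\}\big]\le c .
$$
The equality holds because, by symmetry, $\mathbb E[Y_m\mathbf 1\{\bar Y\le c\}]$ does not depend on $m$. ∎

### B.2 Proof of Lemma 2

*The case $L=1$.* Let $\mathcal F_t$ be generated by $\upsilon$, $x(0)$, and all inputs $w(s)$ and $w_{s,m}$ with $s<t$. Both $\hat x(t)$ and the event
$$
A_t:=\{B_0\le b_1+r,\ \ d_s\le r\text{ for all }s<t\}
$$
are $\mathcal F_t$-measurable. The inputs $w(t),w_{t,1},\dots,w_{t,M}$ are i.i.d. and independent of $\mathcal F_t$. Hence $B_{t+1},Y_{t,1},\dots,Y_{t,M}$ are i.i.d. given $\mathcal F_t$. Lemma 1 with $c=\kappa B_t+b_3+r$ gives
$$
\mathbb E\big[B_{t+1}\mathbf 1\{d_t\le r\}\,\big|\,\mathcal F_t\big]\le\kappa B_t+b_3+r .
$$
Multiplying by $\mathbf 1_{A_t}$ and taking expectations yields
$$
\mathbb E[B_{t+1}\mathbf 1_{A_{t+1}}]\le\kappa\,\mathbb E[B_t\mathbf 1_{A_t}]+b_3+r .
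$$
Since $\mathbb E[B_0\mathbf 1_{A_0}]\le b_1+r$, iteration and (1) give $\mathbb E[B_T\mathbf 1_{A_T}]\le b_2\,\delta(r)$.

If $D_{\rm traj}>\alpha$ and $S\le r$, then (2) shows that $A_T$ holds and $B_T\ge b_2$. By Markov's inequality, $\mathbb P(D_{\rm traj}>\alpha,\ S\le r)\le\delta(r)$. Adding $\mathbb P(S>r)$ proves (4).

*General $L$.* For the analysis only, give one episode $L$ independent copies of $W$. The resulting scores $S^1,\dots,S^L$ each have the law of $S$. Let $S'$ be the score computed from all $LM$ successors at each step, with the same margin $\epsilon_M$. A pooled mean is at most the largest batch mean, so $S'\le\max_\ell S^\ell$. By (3), the first case applies to $S'$, with $LM$ in place of $M$. Therefore
$$
p_{\rm fail}\le\delta(r)+\mathbb P(S'>r)\le\delta(r)+L\,\mathbb P(S>r).\qquad∎
$$

### B.3 Proof of Theorem 1 and Corollary 1

*Choice of $L$.* For the corollary, take $L=1$. For the theorem, take $L:=\lfloor1/(1-\beta_0)\rfloor\ge1$, so that $L\le1/(1-\beta_0)\le2L$. By (7),
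$$
\frac1{2L}\le1-\beta_0\le\ln\frac1{\beta_0}\le\frac{2M\epsilon_M^2}{B_{\max}^2}.
$$
Thus $B_{\max}^2\le4LM\epsilon_M^2\le(LM+1)^2\epsilon_M^2$. In both cases (3) holds, and acceptance implies
$$
\delta(r_k)+L\bar v_k\le1-\rho\qquad\text{for some }k\in[N].
\tag{9}
$$

*Deterministic thresholds.* If $p_{\rm fail}\le1-\rho$, the implication in (8) always holds. Assume $p_{\rm fail}>1-\rho$. It suffices to show that (9) has probability at most $\beta$.

The function $\delta$ is affine with positive slope, so the equation
$$
\delta(s_k)+L\bar v_k=1-\rho
$$
defines a deterministic real number $s_k$. Rank $k$ satisfies (9) exactly when $r_k\le s_k$, that is, when $s_k\ge0$ and at least $k$ scores are at most $s_k$.

If $s_k\ge0$, Lemma 2 gives
$$
u_k:=\mathbb P(S>s_k)\ge\frac{p_{\rm fail}-\delta(s_k)}{L}>\bar v_k .
$$
The number of scores at most $s_k$ has law $\mathrm{Bin}(N,1-u_k)$. Hence rank $k$ satisfies (9) with probability
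$$
\mathbb P\big(\mathrm{Bin}(N,1-u_k)\ge k\big)\le\mathbb P\big(\mathrm{Bin}(N,1-\bar v_k)\ge k\big)\le\beta/N,
$$
by (5). Summing over the at most $N$ ranks with $s_k\ge0$ proves (8). ∎
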